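# BEATING THE EMPIRICAL DISTRIBUTION FUNCTION IN INTEGRATED SQUARED ERROR: CONTINUITY IS NOT ENOUGH, BUT LITTLE MORE IS NEEDED

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a continuous distribution function $F$. We study the probability that an estimator has smaller integrated squared error (with weight $dF$) than the empirical distribution function by a margin of order $n^{-2}$, the worth of one observation. Suppose that the modulus of continuity of $F$ is $O(\{\log^*(1/\delta)\}^{-\gamma})$, where $\log^*$ is the iterated logarithm. If $\gamma<1$, then for every estimator there is such an $F$ at which the lower limit of this probability is at most $1/2$. In the other direction, we construct one estimator, itself a distribution function, for which the lower limit is at least $1-C/\gamma$ for every $\gamma$, with $C$ an absolute constant. For this estimator the probability tends to one whenever $F$ is Hölder continuous or has a nonzero absolutely continuous part.

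*Key words and phrases:* Empirical distribution function, integrated squared error, Pitman closeness, modulus of continuity, iterated logarithm.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with an unknown continuous distribution function (d.f.) $F$, and let $F_n$ be their empirical d.f. The error actually committed by an estimator $T_n$ is its integrated squared error

$$\mathrm{ISE}(T_n)=\int\{T_n(x)-F(x)\}^2dF(x).$$

We measure the gain of $T_n$ over $F_n$ by

$$\Delta_n(T_n)=n^2\{\mathrm{ISE}(F_n)-\mathrm{ISE}(T_n)\}.$$

Since $E\,\mathrm{ISE}(F_n)=1/(6n)$, one more observation is worth about $1/6$ on this scale.

Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$ and $\log^*y=\min\{j:\mathrm{tow}(j)\ge y\}$. The d.f. $F$ is continuous throughout, and we shall use two further conditions.

(A$_\gamma$) $\ \sup_x\{F(x+\delta)-F(x)\}=O(\{\log^*(1/\delta)\}^{-\gamma})$ as $\delta\downarrow0$.

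(B) For some $\beta>0$, $F(x+\delta)-F(x-\delta)=O(\delta^\beta)$ at each $x$ in a set of positive $F$-probability.

A modulus $1/\log\cdots\log(1/\delta)$, with any fixed number of logarithms, gives (A$_\gamma$) for all $\gamma$. Condition (B) holds for every Hölder continuous $F$, singular or not. It also holds if $F$ has a nonzero absolutely continuous part, because $F$ is differentiable Lebesgue almost everywhere.

Much is known about the mean of $\Delta_n$. Read (1972) obtained an asymptotic improvement by interpolation. For smooth $F$, the gain of kernel estimators was studied by Reiss (1981), Falk (1983) and Swanepoel (1988), and the second order minimax gain by Golubev and Levit (1996). For arbitrary continuous $F$, Aggarwal (1955) found the best invariant estimator, and Brown (1988) improved on it by using the position of the data relative to a fixed point.

Shirahata and Chu (1992) pointed out that a gain in mean need not be a gain in the sample at hand. For twice differentiable $F$, a nonnegative kernel and a bandwidth of the optimal order, they showed that the leading term of $\Delta_n$ is a centered normal variable. They concluded that $F_n$ suffices when the estimate has to be a d.f. Tenreiro (2003) studied the ISE under automatic bandwidth choice. These results concern kernel estimators and smooth $F$.

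In the present paper we raise the question for all estimators and without smoothness. Over the class of all continuous d.f.'s, and even under (A$_\gamma$) with $\gamma<1$, the conclusion of Shirahata and Chu holds against every competitor: none can guarantee a fixed fraction of an observation with limiting probability above $1/2$. Under slightly stronger assumptions the conclusion fails. One reweighting of $F_n$, with no tuning parameter, gains at least $c\gamma$ with limiting probability at least $1-C/\gamma$ under (A$_\gamma$). Under (B) its gain tends to infinity in probability. Thus the transition from even odds to near certainty takes place among the powers of $\log^*$.

The use of a point fixed in advance is Brown's idea. The repeated logarithmic compression by which we find such points is related to Cole and Vishkin (1986) and to the interior point algorithm of Bun et al. (2015). Forcing an estimator to be nearly invariant goes back to Yu and Chow (1991), and our Lemma 2.4 adapts a construction of Gravin et al. (2023).

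Section 2 contains the estimator, six lemmas and the two theorems. The lemmas are proved in Section 3.

## 2. ISE of estimators relative to $F_n(x)$

Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics, and put $G=F_n-F$. The letters $c,C$ denote positive absolute constants. We take $n$ larger than an absolute constant; for smaller $n$ our estimator is $F_n$.

We first inspect the sample sequentially by two kinds of operations. To *read* a rank $r$ is to obtain $X_{(r)}$. To *probe* a point $t$ is to obtain $r=nF_n(t)$ and $X_{(r)}$. In both cases $r$ becomes *known*. The *distance* of the operation is the distance from $r$ to the nearest rank known before it.

Put $k=\lfloor n^{1/2}\rfloor$ and read the multiples of $k$. An interval between consecutive known ranks is a *gap*, and the initial gaps are *blocks*. As long as some gap has length at least $n^{2/5}$, carry out the following *round* in the leftmost such gap. Each block has its own sequence of fair coins.

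Number the ranks of the gap $0,\dots,s$ and call its observations $x_0<\dots<x_s$. Put $z_1=\lceil s/3\rceil$ and $z_2=\lfloor2s/3\rfloor$. An interval $(t,t']$ is *wide* if it contains both $x_{z_1}$ and $x_{z_2}$. This can be decided by probing its ends.

*Step 1.* Choose $z\in\{z_1,z_2\}$ by a coin and read it. For $H=1,2,\dots$, cut $(x_0,x_s]$ into $\mathrm{tow}(H)$ equal half-open *cells* and probe the ends of the cell containing $x_z$. Stop at the first $H$ for which this cell is not wide. If it is still wide at $H=\lfloor n^{1/10}\rfloor$, *abandon* the round. Otherwise label the cells $0,1,\dots$ from the left and put $\sigma=\lceil s/(C_0H)\rceil$, where $C_0$ is a large absolute constant. The union of the current cells is called the *hole*.

*Step 2.* Group the cells according to the maximal dyadic intervals $\{j2^i,\dots,(j+1)2^i-1\}$ contained in the set of current labels. Probe the ends of the group containing $x_z$.

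- If this group is not wide, *merge*: take the groups as the new cells, label them from 0, and repeat Step 2.
- If it is wide, discard the other groups, keep the labels, and go to Step 3.

*Step 3 (trim).* Choose an end of the hole by a coin and read the $\sigma$-th observation of the hole from that end. Discard its cell and all cells nearer to that end, and probe the new end. If the hole is still wide, return to Step 2. Otherwise the round is over.

LEMMA 2.1. *Fix the data and all earlier coins. A round makes at most $CH$ operations. If it is not abandoned, the expected sum of the distances of its probes is at least $s/45$.*

Let $nS$ be the sum of the distances of all probes, let $\mathcal G$ be generated by $X_{(k)},X_{(2k)},\dots$, and put $\mu_n=E(S\mid\mathcal G)$.

LEMMA 2.2. *Under* (A$_\gamma$) *with $\gamma\ge11$, $\Pr(\mu_n\ge c\gamma)\to1$. Under* (B), *$\Pr(\mu_n\ge c_F\log n/\log\log n)\to1$ for some $c_F>0$.*

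A *window* is a rank interval $w=(a,b)$, contained in a block, whose length $s_w=b-a$ is a power of two not less than $n^{1/4}$. An operation *enters* $w$ if it reads a rank in $(a,b)$ or probes a point of $(X_{(a)},X_{(b)})$. The window is *active* if the first operation entering it is a probe, at $t_w$ say, and no rank in $(a-s_w,b+s_w)$ was known before this probe.

Let $\chi(0),\dots,\chi(4)$ be $0,1,-2,1,0$. For active $w$, let $D_w(x)$ be the average of

$$1(Y_0\le t_w)\,\chi\Big(\sum_{l=1}^41(Y_l\le x)\Big)$$

over all ordered choices of distinct observations $Y_0,\dots,Y_4$ in $(X_{(a)},X_{(b)})$. Our estimator is

$$\tilde F_n=F_n+\frac\kappa n\bar D,\qquad \bar D=E(D\mid X_1,\dots,X_n),\qquad D=\sum_{w\ \mathrm{active}}\frac{D_w}{s_w},$$

where $\kappa\le1$ is an absolute constant fixed below. The expectation only averages over the coins, so $\tilde F_n$ is not randomized.

The step function $D_w$ vanishes outside its window and has jumps of size at most $12/(s_w-1)$. Hence $\tilde F_n$ is a d.f. which gives each observation a weight $n^{-1}\{1+O(n^{-1/4})\}$. We have

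$$\Delta_n(\tilde F_n)=-2\kappa I_1-\kappa^2I_2,\qquad I_1=n\int\bar DG\,dF,\qquad I_2=\int\bar D^2dF. \tag{2.1}$$

LEMMA 2.3. *There are absolute constants $c_1,C_1>0$ and random variables $r_n,\Theta_n\ge0$, with $Er_n\to0$ and $E\Theta_n\le C$ uniformly in $F$, such that*

$$E(I_1\mid\mathcal G)\le-c_1\mu_n+r_n,\qquad I_2\le C_1\mu_n+r_n,\qquad \mathrm{Var}(I_1\mid\mathcal G)\le\Theta_n(1+\mu_n).$$

Taking $\kappa=\min(1,c_1/C_1)$, we obtain our first result.

THEOREM 2.1. (i) *Under* (A$_\gamma$) *with $\gamma>0$,*

$$\liminf_{n\to\infty}\Pr\{\Delta_n(\tilde F_n)\ge c\gamma\}\ge1-C/\gamma .$$

(ii) *Under* (B), *$\Pr\{\Delta_n(\tilde F_n)\ge c_F\log n/\log\log n\}\to1$ for some $c_F>0$.*

(iii) *$\liminf_n\inf_FE\Delta_n(\tilde F_n)\ge0$, the infimum being over all continuous $F$.*

PROOF. By (2.1) and Lemma 2.3,

$$\Delta_n(\tilde F_n)\ge\kappa c_1\mu_n-2\kappa\{I_1-E(I_1\mid\mathcal G)\}-3r_n.$$

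Taking expectations gives (iii). Given $\mathcal G$, the term in braces exceeds $c_1\mu_n/4$ with probability at most $C\Theta_n(1+\mu_n)/\mu_n^2$. Lemma 2.2 now gives (ii), and also (i) for $\gamma\ge11$. For smaller $\gamma$, (i) is trivial once $C\ge11$. □

*Remark 1.* Under (A$_\gamma$), convolving $\tilde F_n$ with a compactly supported probability kernel of bandwidth $1/\mathrm{tow}(2^n)$ changes $\Delta_n$ by $O(n^32^{-\gamma n})$. So (i) also holds for an infinitely differentiable d.f.

We turn to arbitrary, possibly randomized, estimators $T_n$, assumed jointly measurable in their arguments. The next lemma supplies values that conceal their ranks.

LEMMA 2.4. *For integers $k,N\ge1$ and $0<\eta<1$ there is a random strictly increasing map $\xi:\{1,\dots,N\}\to\{1,\dots,K\}$, where $\log^*K\le C\{k+\log^*(N/\eta)\}$, with the following property. If $|A|=|A'|\le k$, the laws of $(\xi(i))_{i\in A}$ and $(\xi(i))_{i\in A'}$ differ by at most $\eta$ in total variation.*

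This will reduce $T_n$ to a step function, whose gain has the following form. Let $\nu_1+\dots+\nu_M=n$ and $m=n+M$. Split $1,\dots,m$ into consecutive runs of lengths $\nu_1+1,\dots,\nu_M+1$, and let $j(r)$ be the number of the run containing $r$. For a probability vector $P$ and $\alpha\in\mathbb R^m$, put

$$g_r=\frac{r-j(r)}n-\sum_{l<r}P_l-\frac{P_r}2,\qquad \Psi(\alpha,P)=-n^2\sum_{r=1}^mP_r(2\alpha_rg_r+\alpha_r^2).$$

LEMMA 2.5. *Let $P$ be uniform on the simplex, $M=o(n^{1/2})$ and $\varepsilon>0$. Then*

$$\limsup_n\ \sup\ \Pr\{\Psi(\alpha,P)>\varepsilon\}\le1/2,$$

*the supremum being over all $\alpha$ and all $\nu$ with $\min_i\nu_i\ge n/(4M)$.*

LEMMA 2.6. *Let $0<\gamma<1$. There are a random d.f. $F$ on $[0,1]$, always satisfying* (A$_\gamma$), *and integers $n_j\to\infty$ such that*

$$\limsup_jE\,\Pr{}_F\{\Delta_{n_j}(T_{n_j})>\varepsilon\}\le1/2$$

*for every sequence of estimators and every $\varepsilon>0$.*

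THEOREM 2.2. *Let $0<\gamma<1$. For every sequence of estimators $T_n$ there is a continuous d.f. $F$ on $[0,1]$, satisfying* (A$_\gamma$), *such that*

$$\liminf_{n\to\infty}\Pr{}_F\{\Delta_n(T_n)>\varepsilon\}\le\frac12\qquad\text{for all }\varepsilon>0.$$

PROOF. For given $T_n$, Lemma 2.6 remains true with $\varepsilon_j\downarrow0$ slowly enough in place of $\varepsilon$. By Fatou's lemma, $E\liminf_j\Pr_F(\Delta_{n_j}>\varepsilon_j)\le1/2$. Some realization of $F$ therefore has the required property. □

*Remark 2.* A margin is needed to make the question meaningful. Adding $n^{-2}$ to $F_n$ on $(-\infty,X_{(1)})$ lowers the ISE by $n^{-2}U(U-n^{-2})$, where $U=F(X_{(1)})$. This is positive with probability tending to one for every continuous $F$, but it is only of order $n^{-4}$.

*Remark 3.* We do not determine the best limiting probability for a fixed $\gamma\ge1$. In particular, we do not know whether it equals one for some finite $\gamma$. The estimator $\tilde F_n$ shows what is possible, and its constants are not designed for practical sample sizes.

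## 3. Proofs of Lemmas

Put $U_i=F(X_{(i)})$. Let $\Omega_n$ be the event that

$$\frac{b-a}{2n}\le U_b-U_a\le\frac{2(b-a)}n\qquad\text{whenever }b-a\ge n^{1/8}.$$

Binomial tail bounds give $\Pr(\Omega_n^c)\le Cn^2\exp(-cn^{1/8})$.

PROOF OF LEMMA 2.1. An abandoned round makes $2H+1$ operations. Consider a round that is not abandoned. Let $\Sigma$ be the sum of the distances of its probes and $N$ the number of its trims.

(i) Whenever Step 2 begins, the hole is wide and no cell is wide. An interval of $K$ labels has at most two maximal dyadic subintervals of each length. So a merge leaves at most $2\log_2K+2$ cells, and fewer than $K$ if $K\ge3$. A merge that leaves two cells is followed by a trim that ends the round. Hence there are at most $C'H$ merges, where $C'$ does not depend on $C_0$. Each trim removes at least $\sigma$ observations, so $N\le C_0H$. This proves the first assertion.

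(ii) A wide cell or group contains $x_z$ for both choices of $z$. Thus $H$, the successive holes and the trims do not depend on $z$.

The last trim makes known a rank $r^*\in[z_1,z_2]$ which does not depend on $z$. Indeed, either the rank read lies in this interval, or its cell contains exactly one of $x_{z_1},x_{z_2}$ and the probe returns such a rank. With probability at least $1/2$, $r^*$ is at distance at least $s/7$ from $\{0,z,s\}$.

By induction, the distance of a known rank from $\{0,z,s\}$ is at most the sum of the distances of the operations made after reading $z$. The reading in a trim has distance at most $\sigma$. Therefore

$$E\Sigma+\sigma EN\ge s/14. \tag{3.1}$$

(iii) Call a trim *lucky* if it is directly followed by the end of the round, or by a merge, or by a Step 2 which moves the opposite end of the hole inward by at least $\sigma$ ranks.

At least one outcome of the coin is lucky. To see this, suppose that both outcomes lead to wide groups. These groups are intersecting dyadic intervals of labels, so one contains the other. The smaller one avoids the cells discarded by either outcome, and the outcome leading to it is lucky. The expected number of lucky trims is thus at least $EN/2$. All but $C'H+1$ of them are of the third kind.

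For a trim of the third kind, consider the ensuing probe at the opposite end. Its rank is at least $\sigma$ away from every previously known rank, with the possible exception of $z$, the ranks from Step 1, and those from probes that led to a merge. There are at most $1+2H+2C'H$ exceptional ranks. The probes under consideration at a given end are at least $\sigma$ apart, so each exceptional rank is closer than $\sigma$ to at most two of them. Consequently

$$E\Sigma\ge\sigma(EN/2-C''H), \tag{3.2}$$

where $C''$ does not depend on $C_0$.

Adding twice (3.2) to (3.1), and using $\sigma\le2s/(C_0H)$, gives $3E\Sigma\ge s/14-4C''s/C_0$. This is at least $s/15$ for large $C_0$. □

Every round reads $z$, so it leaves gaps of length at most $0.7s$. Each rank therefore lies in the gaps of $O(\log n)$ rounds. There are $O(n^{3/5}\log n)$ rounds, and

$$\text{the total number of probes is }O(n^{7/10}\log n). \tag{3.3}$$

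PROOF OF LEMMA 2.2. Let $\Lambda(i)$ be the number of rounds, not abandoned, whose gap $(a,b]$ contains $i$. Lemma 2.1 gives

$$\mu_n\ge\frac1{45}E\Big\{\frac1n\sum_i\Lambda(i)\Bigm|\mathcal G\Big\}. \tag{3.4}$$

Under (A$_\gamma$) put $A'=[1/4,3/4]$. Under (B), let $Q$ be the quantile function and choose $K$ so large that

$$A=\{u:F(Q(u)+\delta)-F(Q(u)-\delta)\le K\delta^\beta\text{ for all }\delta>0\}$$

has positive measure. By the Lebesgue density theorem there is a compact $A'\subset(0,1)$ of positive measure such that every sufficiently short interval meeting $A'$ has at least 99% of its length in $A$.

On $\Omega_n$, with $n$ large, consider a round whose gap contains a rank $i$ with $U_i\in A'$. Then $x_s-x_0$ is bounded by a constant depending on $F$. Put $\delta=x_{z_2}-x_{z_1}$. The interval $(F(x_{z_1}),F(x_{z_2}))$ has length at least $1/n$ and occupies at least $1/16$ of $(F(x_0),F(x_s))$.

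Under (A$_\gamma$) it follows that $\log^*(1/\delta)=O(n^{1/\gamma})$. Under (B) the interval meets $A$, so $K\delta^\beta\ge1/n$. Step 1 stops at the latest when $\mathrm{tow}(H)\ge(x_s-x_0)/\delta$. Hence the round is not abandoned, and $H\log^2n\le h_n$, where $h_n=n^{2/\gamma}$ under (A$_\gamma$) and $h_n=\log^3n$ under (B).

Any round leaves at most $Cs/\log^2n$ ranks in gaps shorter than $s/(H\log^2n)$. Over all rounds this affects $O(n/\log n)$ ranks. For every other rank $i$ in a block with $U_i\in A'$, its gap shrinks from $k$ to below $n^{2/5}$ by factors of at most $h_n$. Thus

$$\Lambda(i)\ge\frac{\log n}{11\log h_n}.$$

With probability tending to one there are at least $n|A'|/2$ such ranks. The conditional probability of this event given $\mathcal G$ tends to one in probability, and (3.4) completes the proof. □

PROOF OF LEMMA 2.3.

(i) *One window.* Fix $w=(a,b)$, write $s=s_w$, and let $1_w$ indicate that $w$ is active. Put

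$$p_w=U_b-U_a,\qquad u=u(x)=\{F(x)-U_a\}/p_w,\qquad q_w=u(t_w).$$

Let $\mathcal O_w\supset\mathcal G$ be generated by the coins and the $X_{(i)}$ with $i\notin(a,b)$. Until an operation enters $w$, all answers are determined by $\mathcal O_w$. So $1_w$ and $1_wq_w$ are $\mathcal O_w$-measurable. Given $\mathcal O_w$, the $u$-values of the $s-1$ inner observations form a uniform sample.

Let $v(u)=\frac23u^3(1-u)^3$ and $\psi=v''$. Then $\psi(u)=E\chi(\mathrm{Bin}(4,u))$, and $\psi$ is orthogonal to affine functions on $[0,1]$. Let $N(x)$ be the number of inner observations not exceeding $x$. On an active window,

$$E\{D_w(x)\mid\mathcal O_w\}=q_w\psi(u),$$

$$\mathrm{Cov}\{D_w(x),N(x)\mid\mathcal O_w\}=\{\min(u,q_w)-uq_w\}\psi(u)+q_wu(1-u)\psi'(u).$$

The two terms of the covariance come from $Y_0$ and from $Y_1,\dots,Y_4$. Their integrals in $u$ are $-v(q_w)$ and 0. Moreover, $G(x)$ is the sum of $\{N(x)-(s-1)u\}/n$ and an $\mathcal O_w$-measurable affine function of $u$. Hence

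$$E\Big(n\int D_wG\,dF\Bigm|\mathcal O_w\Big)=-p_wv(q_w). \tag{3.5}$$

(ii) *The mean of $I_1$.* Put $R=N(t_w)$. In falling factorial notation,

$$\hat v_w=\tfrac23(R)_3(s-1-R)_3/(s-1)_6$$

is nonnegative and conditionally unbiased for $v(q_w)$. By (3.5),

$$E(I_1\mid\mathcal G)=-E\Big(\sum_w1_wp_w\hat v_w/s_w\Bigm|\mathcal G\Big).$$

Consider a probe with rank $r$ and distance $d\ge4n^{1/4}$, and let $s$ be the power of two in $(d/4,d/2]$. This probe activates every window of length $s$ with $s/4\le r-a\le3s/4$, and these windows have $\hat v_w\ge c$. By (3.3), the remaining probes contribute $o(1)$ to $S$. So on $\Omega_n$ the last sum is at least $cS-o(1)$. Since $S$ is bounded by a power of $n$, the first inequality of the lemma follows.

(iii) *The term $I_2$.* A probe of distance $d$ activates at most $s$ windows of length $s$, and none if $s>d$. Hence

$$\sum_w1_w\le2nS. \tag{3.6}$$

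Put $\psi_w(i)=\psi((i-a)/s_w)$ for $a\le i<b$ and $\psi_w(i)=0$ otherwise. Put also $\hat q_w=R/(s_w-1)$. Comparing sampling with and without replacement gives

$$D_w(x)=\hat q_w\psi_w(i)+O(1/s_w),\qquad X_{(i)}\le x<X_{(i+1)},\quad a\le i<b. \tag{3.7}$$

Thus $D=d_i+O(n^{-1/4})$ on the $i$-th spacing, where $d_i=\sum_w1_w\hat q_w\psi_w(i)/s_w$. Also $d_{i+1}-d_i=O(n^{-1/4})$.

The trapezoidal rule gives $\sum_i\psi_w(i)=O(1/s_w)$. If $w,w'$ have lengths $s\ge s'$, the Lipschitz property of $\psi_w$ and the inequality $s\le s'^2$ yield

$$\Big|\sum_i\psi_w(i)\psi_{w'}(i)\Big|\le Cs'^2/s.$$

At most $2s$ windows of length $s'$ overlap $w$. Summing over dyadic $s'\le s$, we obtain $\sum_id_i^2\le C\sum_w1_w$. Now cut the ranks into stretches of length between $n^{1/8}$ and $3n^{1/8}$. On each stretch $D$ varies by $O(n^{-1/8})$, so on $\Omega_n$

$$\int D^2dF\le\frac Cn\sum_id_i^2+o(1)\le CS+o(1).$$

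A block contains at most $k/d$ probes of distance at least $d$. It therefore contributes at most $Ckn^{-1}\log n$ to $S$. The blocks are independent given $\mathcal G$, so $E(S-\mu_n)^2\le Ckn^{-1}\log^2n\to0$. Jensen's inequality and $|D|\le C\log n$ now give the bound on $I_2$.

(iv) *The variance of $I_1$.* Replacing $\bar D$ by $D$ can only increase the conditional variance. Let $G_B$ be the value of $G$ at the left end of the block $B$ containing $w$, let $G_a=G(X_{(a)})$, and put

$$L_w=\sum_{i=a}^{b-1}\psi_w(i)(U_{i+1}-U_i-p_w/s).$$

Then $\int D_wG\,dF=G_Bq_wL_w+\rho_w$, where

$$\rho_w=\int D_w(G-G_a)dF+(G_a-G_B)\int D_wdF+G_B\Big(\int D_wdF-q_wL_w\Big).$$

By (3.7), $\int D_wdF=\hat q_wL_w+O(p_w/s)$. In every fixed $L^r$ norm, the usual moment bounds for uniform samples give

$$p_w=O(s/n),\qquad L_w=O(s^{1/2}/n),\qquad 1_w(\hat q_w-q_w)=O(s^{-1/2}),$$

$$\sup_{[X_{(a)},X_{(b)}]}|G-G_a|=O(s^{1/2}/n),\qquad G_a-G_B=O(k^{1/2}/n),\qquad G_B=O(n^{-1/2}).$$

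Hölder's inequality gives $\|1_w\rho_w\|_2\le C(s^{3/2}+n^{1/2})n^{-2}$. A block has at most $k$ windows of each length, so

$$\Big\|\sum_{w\subset B}1_w\rho_w/s_w\Big\|_2\le Cn^{-5/4}. \tag{3.8}$$

It remains to treat $J_B=\sum_{w\subset B}1_wq_wL_w/s_w$. Let $\theta$ be uniform modulo a power of two exceeding $k$. Then $J_B$ is the average over $\theta$ of $\sum1_wq_wL_w$, the sum being over the windows in $B$ with $a\equiv\theta\pmod{s_w}$. For fixed $\theta$ these windows are nested or disjoint. Note that $E(L_w\mid\mathcal O_w)=0$.

Let $w,w'$ be disjoint. The event that $w$ is entered before $w'$ belongs to $\mathcal O_{w'}$, and on this event $1_wq_wL_w$ is $\mathcal O_{w'}$-measurable. The same holds with the roles exchanged. So the product of the two terms has conditional mean zero given $\mathcal G$.

Let $w'\subset w$, with lengths $s'\le s$. Both $1_wq_w$ and $1_{w'}q_{w'}$ are $\mathcal O_{w'}$-measurable, and $\psi_w$ oscillates by $O(s'/s)$ on $w'$. For $P$ uniform on the simplex with $s'$ coordinates, $\mathrm{Var}(\sum c_iP_i)\le\max c_i^2/s'$. Hence

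$$|E(L_wL_{w'}\mid\mathcal O_{w'})|\le Cp_{w'}^2/s.$$

On $\Omega_n$, the sum of these bounds over the windows $w'\subset w$ of the grid is at most $Cs/n^2$. Averaging over $\theta$, we get

$$E(J_B^2\mid\mathcal G)\le Cn^{-2}E\Big(\sum_{w\subset B}1_w\Bigm|\mathcal G\Big)+n^C\Pr(\Omega_n^c\mid\mathcal G).$$

There are $O(n^{1/2})$ conditionally independent blocks. With (3.6) and (3.8), this shows that

$$\mathrm{Var}(I_1\mid\mathcal G)\le Cn\max_BG_B^2\,\mu_n+\Theta_n',\qquad E\Theta_n'\le C.$$

Finally $E(n\sup G^2)\le C$, which completes the proof. □

PROOF OF LEMMA 2.4. Put $b=\lceil4k^2/\eta\rceil$, $\xi_0(i)=i$ and $K_0=\max(N,b)$. Given $\xi_l\le K_l$, take independent uniform variables $y_0$ on $\{1,\dots,b^{K_l+1}\}$ and $y_i$ on $\{1,\dots,b^{\xi_l(i)}\}$. Set $\xi_{l+1}(i)=y_0+\dots+y_i$. We may take $K_{l+1}=2^{2^{K_l}}$.

Let $i_1<\dots<i_h$ with $h\le l+1\le k$. The first value and the successive differences of $\xi_{l+1}(i_1),\dots,\xi_{l+1}(i_h)$ are shifts of $y_0,y_{i_2},\dots,y_{i_h}$. The shifts depend only on the other $y_i$, and each is at most $2/b$ times the range of the variable shifted. Removing them changes the law by at most $2k/b$ in total variation.

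The resulting law is obtained from that of $(\xi_l(i_2),\dots,\xi_l(i_h))$ by a fixed Markov kernel. By induction, any two index sets of the same size at most $l$ give laws of $\xi_l$ within $4kl/b$ of each other. Take $\xi=\xi_k$. □

PROOF OF LEMMA 2.5. Consider any sequence of $\alpha\ne0$ and admissible $\nu$. Put $\Xi=m\sum\alpha_rP_rg_r$ and $\|\alpha\|^2=m^{-1}\sum\alpha_r^2$. We show that $\Xi$ is asymptotically symmetric.

(i) Let $A$ be the continuous function on $[0,m]$ with slope $\alpha_r/m$ on $(r-1,r)$ and $\int A=0$. Put $a_r=A(r-\frac12)$ and $\rho^2=\sum a_r^2+\|\alpha\|^2$. Then $\int A^2\le\rho^2$ and $\int A'^2\le\rho^2/m$.

On any interval $I$ we have $\sup_IA^2\le|I|^{-1}\int_IA^2+2\int_I|AA'|$. Let $0=b_0<\dots<b_M=m$ be the ends of the runs. Apply this inequality to $[0,m]$ and to each $[b_{i-1},b_i]$. With the Cauchy–Schwarz inequality it gives

$$\max|A|=o(\rho),\qquad\sum_i|A(b_i)|\le C\rho\,(M^2/n+M/n^{1/2})^{1/2}=o(\rho).$$

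Let $d_r=\{r-j(r)\}/n-(r-\frac12)/m$, which is $O(M/n)$. Summation by parts gives

$$\sum_r\alpha_rd_r=\frac mn\Big\{\frac{A(0)+A(m)}2+\sum_{i=1}^{M-1}A(b_i)\Big\}=o(\rho).$$

Also $\mathrm{Var}(m\sum\alpha_rd_rP_r)\le\sum\alpha_r^2d_r^2=o(\rho^2)$.

Write $mP_r=(1+\omega_r)/(1+\bar\omega)$, where the $\omega_r$ are independent centered standard exponential variables with average $\bar\omega$. Let $B$ interpolate $B(r)=m^{-1/2}\sum_{l\le r}(\omega_l-\bar\omega)$ linearly. Then

$$g_r=d_r-\frac{B(r-\frac12)}{m^{1/2}(1+\bar\omega)},\qquad m^{-1/2}\sum\alpha_rB(r-\tfrac12)=-\sum a_r\omega_r.$$

It follows that

$$\Xi=\sum a_r\omega_r-\{1+o_p(1)\}\,m^{-1/2}\sum\alpha_r\omega_rB(r-\tfrac12)+o_p(\rho). \tag{3.9}$$

(ii) Fix $J\ge2$. Since $\sum_rA(r)^2\le C\rho^2$, there are integers $r_i\in((i-1)m/J,im/J]$, $1\le i\le J$, with $A(r_i)^2\le CJ\rho^2/m$. In the second sum of (3.9), replace $B(r-\frac12)$ by $B(r_i)$ for $r_i<r\le r_{i+1}$. Replace it by $B(0)=0$ for $r\le r_1$, and by $B(m)=0$ for $r>r_J$.

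The error is a quadratic form in the $\omega_r$ whose squared coefficients sum to at most $C\rho^2/J$. Its variance is thus at most $C\rho^2/J$. Its diagonal coefficients are $m^{-1}\alpha_r\{\pm\frac12+O(1/J)\}$, with a single change of sign, at $r_J$. So its mean is $O(\max|A|+\rho/J)$. Therefore

$$\Xi/\rho=Y_0-\sum_{i=1}^{J-1}Y_iW_i+R_J+o_p(1),\qquad\limsup_nER_J^2\le C/J,$$

where

$$Y_0=\rho^{-1}\sum a_r\omega_r,\qquad Y_i=B(r_i),\qquad W_i=\rho^{-1}m^{-1/2}\sum_{r_i<r\le r_{i+1}}\alpha_r\omega_r.$$

All these variables have variance at most one. Furthermore,

$$\mathrm{Cov}(Y_0,W_i)=\frac{m^{1/2}\{A(r_{i+1})^2-A(r_i)^2\}}{2\rho^2}\to0,$$

and $\mathrm{Cov}(Y_l,W_i)=O(\max|A|/\rho)\to0$ for $l\ge1$.

Let $\sum x_r\omega_r$ and $\sum y_r\omega_r$ be fixed linear combinations of the $Y$'s and of the $W$'s, respectively. Then $\max|x_r|\to0$ and $\sum x_ry_r\to0$. The log characteristic function $L$ of $\omega_1$ has $L'(0)=0$, $L''(0)=-1$ and $|L'''|\le2$. Hence

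$$\sum L(x_r+y_r)=\sum L(y_r)-\tfrac12\sum x_r^2+o(1).$$

In every weak limit, then, $Y$ is centered Gaussian and independent of $W$, so $Y_0-\sum Y_iW_i$ is symmetric. Letting $J\to\infty$, we see that $\Xi/\rho$ is tight and that all its weak limits are symmetric.

(iii) By the inequality of the arithmetic and geometric means, $\Psi>\varepsilon$ implies $\Xi<-(\varepsilon\sum\alpha_r^2P_r)^{1/2}$. Pass to a subsequence along which $\Xi/\rho$ converges in law and $\|\alpha\|/\rho\to\lambda$. If $\lambda=0$, the limit is standard normal and the assertion follows.

Suppose $\lambda>0$, and put $w_r=\alpha_r^2/\sum\alpha_l^2$. For $t>0$,

$$\Pr\Big\{\sum w_r(1+\omega_r)\le2t\Big\}\le e\prod_r\{1+w_r/(2t)\}^{-1}\le2et.$$

Therefore

$$\Pr(\Psi>\varepsilon)\le\Pr\{\Xi\le-(\varepsilon t)^{1/2}\|\alpha\|\}+2et+o(1)\le\tfrac12+2et+o(1).$$

Let $t\downarrow0$. □

PROOF OF LEMMA 2.6. In this proof constants may depend on $\gamma$.

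(i) *The random d.f.* Put $M_1=1$ and

$$n_j=\lceil M_j^{1+1/\gamma}\rceil,\qquad k_j=\lceil2n_j/M_j\rceil,\qquad N_j=2^{n_j},\qquad M_{j+1}=M_jN_j.$$

Call the $M_j$ equal subintervals of $[0,1)$ the $j$-cells. Apply Lemma 2.4 twice, with $k=k_j+2$ and $\eta=1/N_j$, to obtain independent maps

$$\zeta:\{1,\dots,N_j\}\to\{1,\dots,K_j'\},\qquad\xi:\{1,\dots,N_j(K_j'+1)\}\to\{1,\dots,K_j\}.$$

Here $\log^*K_j\le Ck_j$. Call the arguments of $\xi$ *slots*. Define random increasing maps $\Phi_j:[0,1)\to[0,1]$ by the convergent recursion

$$\Phi_j\Big(\frac{i-1+y}{N_j}\Big)=\frac{\xi(e)-1+\Phi_{j+1}^{(e)}(y)}{K_j},\qquad e=N_j\zeta(i),\quad0\le y<1. \tag{3.10}$$

Every slot $e$, used or not, carries an independent copy $\Phi^{(e)}_{j+1}$ of $\Phi_{j+1}$. Thus $\Phi=\Phi_1$ maps the $j$-cells into nonoverlapping intervals of length $\delta_j=(K_1\cdots K_{j-1})^{-1}$, by independent rescaled copies of $\Phi_j$.

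Independently, let $f=1+\sum_{j\ge j_0}\varphi_j$, where the $\varphi_j$ are independent and $\varphi_j$ is constant on $j$-cells. On the hyperplane of vectors with sum zero, its vector of values has density proportional to

$$\exp\{-|\varphi|^2/(2\tau_j^2)\}\,1(\|\varphi\|_\infty\le h_j),\qquad h_j=(\log M_j)^{-4},\quad\tau_j=(\log M_j)^{-5}.$$

Choose $j_0$ so that $\sum_{j\ge j_0}h_j\le1/2$. Let $F$ be the d.f. of $\Phi(V)$, where $V$ has density $f$.

If $\delta_{j+1}<\delta\le\delta_j$, an interval of length $\delta$ has $F$-probability at most $5/M_j$. At the same time $\log^*(1/\delta)\le Ck_j\le CM_j^{1/\gamma}$. So $F$ is continuous and satisfies (A$_\gamma$).

Fix a large $j$ and write $n,k,M,N$ for $n_j,k_j,M_j,N_j$. Since $\gamma<1$, $M/n^{1/2}$ tends to zero as a power of $M$. Dropping the $\varphi_l$ with $l>j$ changes $f$ uniformly by $O(n^{-4})$. This changes the law of the sample by $O(n^{-3})$. For estimators truncated to $[0,1]$, which can only increase their gain, it changes $\Delta_n$ by $O(n^{-2})$.

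We may therefore assume that $0\le T_n\le1$ and that $f$ is constant on the $j$-cells. Their masses $p_1,\dots,p_M$ lie in $[1/(2M),3/(2M)]$. Write $X_i=\Phi(V_i)$, and let $\nu$ be the vector of cell counts. The $V_i$ and the cell boundaries cut $[0,1)$ into $m=n+M$ *pieces*, with $f$-masses $P_1,\dots,P_m$.

(ii) *The law of $P$.* Condition on the $\varphi_l$ with $l<j$, and let $\pi$ be the resulting density of $p$. The posterior density of $p$ is proportional to $\pi$ times the Dirichlet$(\nu_1+1,\dots,\nu_M+1)$ density. Given $\nu$, draw $p'$ from this Dirichlet law independently of $p$. By Jensen's inequality, the expected total variation distance between the two laws is at most

$$E\{1-\pi(p')/\pi(p)\}_+.$$

Put $y=M(p'-p)$. Given $p$, its coordinates have means $M(1-Mp_i)/(n+M)=O(M/n)$. Its covariance matrix is at most $CM/n$ times the identity. So both $|y|$ and $\langle\varphi_j,y\rangle$ are $O_p(M/n^{1/2})$. Also $\|\varphi_j\|_\infty\le h_j/2$ with probability tending to one. Hence $\pi(p')/\pi(p)\to1$ in probability.

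Given $p$ and $\nu$, the relative masses of the pieces within the cells are independent and uniform on their simplices. It follows that the law of $(\nu,P)$ is within $o(1)$ in total variation of a law under which $P$ is uniform on the simplex and independent of $\nu$.

(iii) *Reduction to a step function.* Call the $(j+1)$-cells *subcells*. With probability tending to one, $n/(4M)\le\nu_i\le k$ for all $i$, and the $V_i$ lie in distinct subcells. We work on this event, and write $D=T_n-F_n$.

For a slot $e$ of a given cell, take the right side of (3.10) and rescale it to the interval of that cell. Let $Z_e$ be the integral over $0\le y<1$ of $D$ at this point. For $e=N\zeta(i)$, $Z_e$ is the mean of $D\circ\Phi$ on the $i$-th subcell.

Suppose that piece $r$ begins at a sample point in the $i$-th subcell of its cell. If it begins at the cell boundary, take $i=0$ and $\zeta(0)=0$. Let $\alpha_r$ be the average of $Z_e$ over the unused slots

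$$N\zeta(i)<e<N\zeta(i)+N.$$

These slots, and those of the subcells contained in piece $r$, all have the same order relative to the sampled slots of the cell.

Condition on $f$, the $V_i$ and the maps $\zeta$ of the $j$-cells. For two such slots $e<e'$, $EZ_eZ_{e'}$ is the expectation of a function of the values of $\xi$ at $e$, $e'$ and the sampled slots. This function is bounded by one. It does not depend on the pair, because the $\Phi_{j+1}^{(e)}$ are independent and identically distributed. At most $k+2$ slots are involved, so by Lemma 2.4, $EZ_eZ_{e'}$ varies by at most $2/N$ among the pairs. For weights with $\sum a_e=0$ we obtain

$$E\Big(\sum a_eZ_e\Big)^2\le2\sum a_e^2+\frac2N\Big(\sum|a_e|\Big)^2.$$

Give each subcell contained in the piece the weight $\int G\,dF$ over its image, or alternatively its mass. Balance these weights equally on the $N-1$ unused slots. Subcells have mass $O(1/N)$, and $G$ varies by $O(1/N)$ on an unsampled subcell. Thus, over the image of piece $r$,

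$$\int DG\,dF=\alpha_rP_rg_r+O(N^{-1/2}),\qquad\int D\,dF=\alpha_rP_r+O(N^{-1/2}),$$

with errors measured in $L^2$. Since $D^2\ge2\alpha_rD-\alpha_r^2$ and $N=2^n$, summation over $r$ gives

$$\Delta_n(T_n)\le\Psi(\alpha,P)+o_p(1). \tag{3.11}$$

(iv) *Independence of $\alpha$ and $P$.* Let $P'$ be computed like $P$ after redrawing each $V_i$ uniformly within its subcell. Then $(\nu,P')$ has the law of $(\nu,P)$, and $\Psi(\alpha,P')-\Psi(\alpha,P)=o(1)$.

The indices of the sampled subcells enter $\alpha$ only through the values of the maps $\zeta$ at those indices. Given $\nu$, everything else on which $\alpha$ depends is independent of these indices, of the maps $\zeta$ and of $P'$. This includes the order of the $V_i$ and their original relative positions in the subcells. Apply Lemma 2.4 in each of the $M$ cells. The conditional law of $\alpha$, given the sampled subcells and $P'$, is then within $M/N$ of a law depending only on $\nu$.

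Together with (ii) and (3.11), this yields

$$E\Pr{}_F\{\Delta_n(T_n)>\varepsilon\}\le\sup_{\alpha,\nu}\Pr\{\Psi(\alpha,P)>\varepsilon/2\}+o(1),$$

where on the right $P$ is uniform on the simplex and $\min_i\nu_i\ge n/(4M)$. Lemma 2.5 completes the proof. □

## References

Aggarwal, O. P. (1955). Some minimax invariant procedures for estimating a cumulative distribution function, *Ann. Math. Statist.*, **26**, 450–463.

Brown, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs, *Ann. Statist.*, **16**, 1567–1593.

Bun, M., Nissim, K., Stemmer, U. and Vadhan, S. (2015). Differentially private release and learning of threshold functions, *Proc. 56th IEEE Symposium on Foundations of Computer Science*, 634–649.

Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking, *Inform. and Control*, **70**, 32–53.

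Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statist. Neerlandica*, **37**, 73–83.

Golubev, G. K. and Levit, B. Y. (1996). On the second order minimax estimation of distribution functions, *Math. Methods Statist.*, **5**, 1–31.

Gravin, N., Sun, E. and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity, *Proc. 64th IEEE Symposium on Foundations of Computer Science*; arXiv:2204.01418.

Read, R. R. (1972). The asymptotic inadmissibility of the sample distribution function, *Ann. Math. Statist.*, **43**, 89–95.

Reiss, R. D. (1981). Nonparametric estimation of smooth distribution functions, *Scand. J. Statist.*, **8**, 116–119.

Shirahata, S. and Chu, I.-S. (1992). Integrated squared error of kernel-type estimator of distribution function, *Ann. Inst. Statist. Math.*, **44**, 579–591.

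Swanepoel, J. W. H. (1988). Mean integrated squared error properties and optimal kernels when estimating a distribution function, *Comm. Statist. Theory Methods*, **17**, 3785–3799.

Tenreiro, C. (2003). On the asymptotic behaviour of the ISE for automatic kernel distribution estimators, *J. Nonparametr. Stat.*, **15**, 485–504.

Yu, Q. and Chow, M. (1991). Minimaxity of the empirical distribution function in invariant estimation, *Ann. Statist.*, **19**, 935–951.
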